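\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\inj}{\mathrm{inj}}

\title{What Graph Neural Tangent Kernels Can Learn:\\ A Dichotomy for First-Order Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graph Neural Tangent Kernel (GNTK) was proposed as a kernel that has the full expressive power of graph neural networks (GNNs) and so escapes the limits of hand-crafted features. We determine how much of this power can be used efficiently. Our targets are the first-order node properties that GNNs compute, namely the formulas of graded modal logic. Our inputs are graphs with at most $N$ nodes and a fixed number of colors, two of which are irrelevant to the target. We prove a dichotomy. If a property is a threshold of finitely many hand-crafted tree counts, then a GNTK learns it from $\mathrm{poly}(N)$ samples. Otherwise every GNTK, of any fixed depth, has margin $\exp(-N^{\Omega(1)})$ and needs $\exp(N^{\Omega(1)})$ samples to beat the zero predictor in squared or hinge loss. We characterize the first class combinatorially and show that membership is decidable. The second class contains formulas of modal depth three, and there is a hard graph-level property that a GNN of width two computes exactly. The loss comes from the infinite-width limit itself: the expected tangent kernel at any sufficiently large fixed width and depth learns any given formula from $\mathrm{poly}(N)$ samples.
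\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph kernels are trained by convex optimization, but they rely on features chosen by hand, such as counts of walks or subtrees. Graph neural networks (GNNs) build their own features, but their training is hard to analyze. \citet{du2019gntk} asked for a model with the advantages of both, and proposed the Graph Neural Tangent Kernel (GNTK), which describes an infinitely wide GNN trained by gradient descent. They presented it as having the full expressive power of GNNs. They also proved that a GNTK with one aggregation step learns a class of smooth functions from a number of samples polynomial in the graph size. This leaves open what a deep GNTK can learn, and whether it learns anything that hand-crafted features do not.

For GNNs themselves there is a standard yardstick. \citet{barcelo2020} showed that the first-order node properties computed by message-passing GNNs are exactly those of \emph{graded modal logic}. Each is computed by a single small network on graphs of all sizes. Later work studies restricted networks, for instance those with polynomial activations~\citep{khalife2023} or with preservation properties~\citep{walega2026}. These results concern representation. Learning guarantees for tasks with several rounds of reasoning have used supervision of the intermediate steps~\citep{xu2020reason,fetrat2026}. \citet{dai2026} use final labels only, with a frozen random network whose max aggregation leaves finitely many neighborhood types. With the sum or mean aggregation of a GNTK, the number of types is unbounded.

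Many separations between kernels and neural networks are known outside graph learning~\citep{yehudai2019,allenzhu2019,ghorbani2021,malach2021}. They draw their hardness from a large class of targets or from a growing feature dimension. Neither is available for one fixed property of graphs with five colors. To our knowledge, it was not known whether any fixed first-order property that a GNN computes is hard for every GNTK. In this paper we classify all of them.

\paragraph{Our Contributions.}
First, we prove a dichotomy (Theorem~\ref{thm:main}). A graded modal formula is learned with inverse polynomial margin by some GNTK if and only if it is a threshold of a fixed finite combination of degree-weighted tree counts. For every other formula, every GNTK has margin $\exp(-N^{\Omega(1)})$ on graphs with at most $N$ nodes. On first-order properties, GNTKs therefore have exactly the power of hand-crafted features. Second, we describe the learnable formulas by a short grammar and show that learnability is decidable. Third, we turn the margin bound into an $\exp(N^{\Omega(1)})$ sample lower bound for kernel regression and support vector machines, the two methods used by \citet{du2019gntk}. It applies to their graph-level kernel and to the property
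\begin{quote}
\emph{there is a red node all of whose blue neighbors have a green neighbor.}
\end{quote}
Finally, we show that the expected tangent kernels of networks of \emph{fixed} width have inverse polynomial margin for every formula. A kernel with the logical power of GNNs thus exists, and taking the width to infinity is what loses it.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:kernel} gives the kernels and the hand-crafted features that we compare. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} applies them to examples. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:pre}

Graphs are finite, simple and undirected. We write $\cN(u)$ for the neighborhood of $u$ and $\cN[u]=\cN(u)\cup\{u\}$. Fix $k\ge1$. Each node has one of $k$ \emph{active} colors or one of two \emph{inert} colors, and its input feature $h^{(0)}_u\in\R^{k+2}$ is the one-hot encoding of its color. Inert nodes are the part of the graph that is irrelevant to the task. The subgraph induced by the active nodes is $G^{\mathrm{act}}$. An \emph{instance} is a pair $(G,u)$ with $u$ active, and $\cI_N$ is the set of instances with at most $N$ nodes.

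\paragraph{Graded Modal Logic.}
Formulas are built from the tests ``this node has color $i$'', for $i\in[k]$, using Boolean connectives and the operators $\Diamond^{\ge j}$. The formula $\Diamond^{\ge j}\varphi$ holds at a node if at least $j$ of its neighbors satisfy $\varphi$. The number $j$ is a \emph{grade}, and the \emph{modal depth} is the nesting depth of these operators. The label of an instance is $\chi_\varphi(G,u)=1$ if $\varphi$ holds at $u$ in $G^{\mathrm{act}}$, and $-1$ otherwise.

\paragraph{Graph Neural Network.}
A GNN of width $m$ has $L\ge2$ blocks. Block $\ell$ forms the vector
\begin{equation}\label{eq:block}
x^{(\ell)}_u=\Big(\sqrt\beta,\ \sqrt\alpha\,h^{(\ell-1)}_u,\ c_u\sum_{v\in\cN[u]}h^{(\ell-1)}_v\Big)
\end{equation}
and obtains $h_u^{(\ell)}\in\R^m$ from it by $R\ge1$ layers of the form $x\mapsto\sqrt{2/m}\,\mathrm{ReLU}(Wx)$. The output at $u$ is $\langle w,h^{(L)}_u\rangle$. All weights are initialized as independent standard Gaussians. The constants $\alpha,\beta\ge0$ scale a separate self-weight and a bias. We allow three aggregation rules: the sum $c_u=1$, the mean $c_u=1/|\cN[u]|$, and the normalized sum $c_u=1/N$. The networks in the experiments of \citet{du2019gntk} have $\alpha=\beta=0$ and use the first two rules.

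\paragraph{Margin Complexity.}
Let $\Theta$ be a kernel on $\cI_N$ with reproducing kernel Hilbert space norm $\|\cdot\|_\Theta$. Define
\[
\mc_N(\varphi,\Theta)=\inf\big\{\|f\|_\Theta:\ \chi_\varphi f\ge1\text{ on }\cI_N\big\}\cdot\max_{\xi\in\cI_N}\sqrt{\Theta(\xi,\xi)} .
\]
This is the inverse of the best normalized margin. Suppose it is at most $B$. Then for every distribution on $\cI_N$, the hard-margin support vector machine (SVM) trained on $n$ samples has population hinge loss, and hence classification error, $O(B\sqrt{\log(2/\delta)/n})$ with probability $1-\delta$~\citep{bartlett2002}.

\section{GNTK Formulas and Hand-Crafted Features}
\label{sec:kernel}

\subsection{Formulas for the Kernel}

The dual of the ReLU activation~\citep{cho2009,daniely2016} is
\[
\psi(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}=\sum_{j\ge0}\psi_j\rho^j .
\]
The recipe of \citet{du2019gntk} maintains two kernels $\Sigma,\Theta$ on nodes $u,u'$, which may lie in the same graph or in different graphs. Both start as $\langle h^{(0)}_u,h^{(0)}_{u'}\rangle$. Each block first applies
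\begin{equation}\label{eq:agg}
H_{uu'}\ \leftarrow\ \beta+\alpha H_{uu'}+c_uc_{u'}\sum_{v\in\cN[u]}\sum_{v'\in\cN[u']}H_{vv'}
\end{equation}
to $H=\Sigma$ and to $H=\Theta$. It then repeats the following step $R$ times:
\begin{equation}\label{eq:relu}
\rho=\frac{\Sigma_{uu'}}{\sqrt{\Sigma_{uu}}\sqrt{\Sigma_{u'u'}}},\qquad
\Sigma^{\mathrm{new}}_{uu'}=\sqrt{\Sigma_{uu}}\sqrt{\Sigma_{u'u'}}\,\psi(\rho),\qquad
\Theta^{\mathrm{new}}_{uu'}=\Theta_{uu'}\psi'(\rho)+\Sigma^{\mathrm{new}}_{uu'} .
\end{equation}
Let $\Sigma^{(\ell)},\Theta^{(\ell)}$ be the values after block $\ell$. A \emph{GNTK} is the kernel $\Theta^{(L)}$, or the kernel $\sum_{\ell=0}^L\Theta^{(\ell)}$ with jumping knowledge, for a fixed choice of $L,R,\alpha,\beta$ and aggregation rule. Its \emph{graph-level version} is obtained by summing over all nodes $u$ of $G$ and $u'$ of $G'$.

\subsection{Tree Counts}

The \emph{profile} of an active node consists of its color and its number of neighbors of each active color. Let $P$ be a finite rooted tree, with a bounded function $w_s$ of profiles attached to each node $s$. The associated \emph{tree count} is
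\[
(G,u)\ \mapsto\ \sum_{\pi}\ \prod_{s\in P}w_s\big(\text{profile of }\pi(s)\big),
\]
where $\pi$ ranges over the homomorphisms $P\to G^{\mathrm{act}}$ that send the root to $u$. These are weighted forms of the classical tree homomorphism features~\citep{dell2018}. Let $\cA$ be the space of finite linear combinations of tree counts. Equivalently, $\cA$ is the smallest algebra that contains the bounded functions of the profile and is closed under summing over active neighbors.

\subsection{Closed Sets of Trees}

From now on a \emph{tree} is a finite rooted tree with active colors, up to isomorphism. The \emph{children} of a tree are the subtrees at the children of its root, and the \emph{color} of a tree is the color of its root. A set of trees is \emph{local} if it is a Boolean combination of conditions ``the tree has color $i$'' and ``the tree has at least $j$ children of color $i$''. For disjoint sets of trees $Y,Y'$ and integers $a,j\ge0$, write
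\[
[Y,a;\,Y',j]=\{\text{trees with at most $a$ children outside $Y$ and at least $j$ children in $Y'$}\}.
\]

\begin{defn}
The closed sets of level $0$ are the unions of color classes. The closed sets of level $h\ge1$ are the finite unions of finite intersections of local sets and of sets $[Y,a;Y',j]$, where $Y,Y'$ are disjoint closed sets of level $h-1$. A set is \emph{closed} if it is closed of some level.
\end{defn}

A closed set makes a universal statement with a bounded number of exceptions. Apart from local conditions, it may assert existence only among the exceptions. The levels are nested, and membership in a set of level $h$ depends only on the truncation of the tree at height $h$.

\section{Theoretical Analysis}
\label{sec:theory}

Our main result is the following classification.

\begin{thm}[Dichotomy]\label{thm:main}
For a graded modal formula $\varphi$, the following are equivalent.
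\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Some GNTK $\Theta$ has $\mc_N(\varphi,\Theta)\le N^{O(1)}$.
\item Some GNTK $\Theta$ has $\mc_N(\varphi,\Theta)\le\exp(N^{o(1)})$.
\item There is $f\in\cA$ with $\chi_\varphi f\ge1$ on all instances of all sizes.
\item The set of trees whose root satisfies $\varphi$ is a Boolean combination of closed sets.
\end{enumerate}
It is decidable whether a given formula satisfies these conditions.
\end{thm}

We obtain it from four theorems. The first two prove (d)$\Rightarrow$(c)$\Rightarrow$(a).

\begin{thm}\label{thm:closed}
If $\varphi$ satisfies (d), then it satisfies (c).
\end{thm}

\begin{thm}\label{thm:upper}
If $\varphi$ satisfies (c), then there is $L_0$ such that every GNTK with $L\ge L_0$, $\alpha=\beta=1$ and $c_u=1/N$ has $\mc_N(\varphi,\Theta)\le N^{O(1)}$.
\end{thm}

For the converse we identify a single obstruction. In a rooted tree, the profile of a node will mean its color together with its number of \emph{children} of each color. A \emph{pattern} is a finite rooted tree $P$ with an arbitrary profile written on each node. Let $\hom(P,x)$ count the maps from $P$ to the tree $x$ that send the root to the root, send children to children, and send each node to a node with the profile written on it.

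\begin{defn}
A \emph{curve} is a map $\gamma$ from an interval of integers to trees such that, for every pattern $P$, the function $t\mapsto\hom(P,\gamma(t))$ agrees with a polynomial of degree at most $2|E(P)|$. A formula $\varphi$ \emph{alternates} if there are constants $q,C$ with the following property. For every $T\ge2$ there is a curve on $\{0,\dots,T\}$, consisting of trees of height at most $q$ with at most $T^C$ nodes, along which the truth value of $\varphi$ at the root changes at every step.
\end{defn}

\begin{thm}\label{thm:structure}
If $\varphi$ does not satisfy (d), then it alternates.
\end{thm}

\begin{thm}\label{thm:lower}
Suppose that $\varphi$ alternates, and let $\Theta$ be any GNTK or its graph-level version. There is $\varepsilon>0$ such that, for all large $N$, some distribution on $\cI_N$ has $\E\chi_\varphi=0$ and the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
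\item Every $f$ satisfies $|\E[\chi_\varphi f]|\le e^{-2N^\varepsilon}\|f\|_\Theta$.
\item Draw $n\le e^{N^\varepsilon}$ samples. With probability at least $1-e^{-N^\varepsilon}$, the kernel matrix is invertible, and kernel regression, kernel ridge regression and the SVM, with any regularization parameter, have population squared loss and population hinge loss at least $1-e^{-N^\varepsilon}$.
\end{enumerate}
\end{thm}

The zero predictor has both losses equal to $1$. Every GNTK has diagonal entries at least $N^{-2L}$, so (i) gives $\mc_N(\varphi,\Theta)\ge e^{N^\varepsilon}$ for large $N$. Theorems~\ref{thm:structure} and~\ref{thm:lower} therefore prove (b)$\Rightarrow$(d), which completes the equivalences. Decidability is shown at the end of Appendix~\ref{sec:proof-structure}.

Curves with quadratic multiplicities come from the lower bound of \citet{minsky1969} for one particular AND--OR formula. Theorem~\ref{thm:structure} shows that they account for every hard formula. Its proof is in the spirit of ideal decompositions of well-quasi-ordered sets of trees~\citep{goubault2016}. Theorem~\ref{thm:lower} is related to the principle that an inner-product kernel in high dimension acts as a low-degree polynomial plus a diagonal term~\citep{elkaroui2010,ghorbani2021}. Our feature dimension is constant, so we generate the high-dimensional noise from the wiring of the inert nodes. This noise keeps the cosines in \eqref{eq:relu} away from the singularity of $\psi$ at $1$, and the kernel becomes an analytic function of the active edges.

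The last theorem shows that the infinite-width limit is responsible for the hardness. Let $\Theta_m(\xi,\xi')=\E\langle\nabla_\theta f(\theta,\xi),\nabla_\theta f(\theta,\xi')\rangle$ be the expected tangent kernel of the GNN of width $m$ at initialization. The GNTK is derived as its limit for $m\to\infty$.

\begin{thm}\label{thm:narrow}
Take $\alpha=\beta=c_u=1$. For every graded modal formula $\varphi$ there are $m_0,L_0$ such that $\mc_N(\varphi,\Theta_m)\le N^{O(1)}$ for all fixed $m\ge m_0$, $L\ge L_0$ and $R\ge1$. With probability $1-e^{-\Omega(N)}$, the same bound holds for the linear kernel on the concatenated features $h^{(L)}_u$ of $N^{O(1)}$ independently initialized networks of width $m$.
\end{thm}

\paragraph{Scope.}
All exponents may depend on the formula and the architecture. The lower bound covers all three aggregation rules and all $\alpha,\beta$, while we prove the upper bound only for the kernels in Theorem~\ref{thm:upper}. The hard graphs have large degrees and contain inert nodes. Theorem~\ref{thm:lower} bounds the margin and the two training losses. It makes no claim about the sign of a predictor whose correlation with the label is exponentially small.

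\section{Examples}
\label{sec:examples}

\paragraph{Learnable Properties.}
Every formula of modal depth at most two satisfies (d). Indeed, on trees it is a Boolean combination of color tests and conditions ``at least $j$ children lie in $Y$'' with $Y$ local, and such a condition is the complement of $[Y^c,j-1;\emptyset,0]$. The existence of a rooted homomorphism from a fixed colored tree satisfies (c), by taking twice the count minus one. By (d), all Boolean combinations of these properties are learnable too.

\paragraph{Equality versus Inequality.}
Let the active colors be red, blue and green. Call a node \emph{bad} if it is blue and has no green neighbor, and let $b(v)$ be the number of bad neighbors of $v$. Fix $j\ge0$. The property ``some red neighbor $v$ has $b(v)\ne j$'' satisfies (c), because the sum of $(b(v)-j)^2$ over red neighbors belongs to $\cA$.

In contrast, the formula $\varphi_j$ saying ``some red neighbor $v$ has $b(v)=j$'' alternates. To see this, let $\gamma(t)$ have a green root with one red child for each odd $s\in[T]$. Give that child $j+(t-s)^2$ blue leaves, and $T^2-(t-s)^2$ further blue children with one green leaf each. This is a curve, by the rule at the start of Appendix~\ref{sec:proof-structure}, and $\varphi_j$ holds exactly for odd $t$. So hardness begins at modal depth three.

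\paragraph{Graph Classification.}
The case $j=0$ gives a separation in the original graph-level setting.

\begin{cor}\label{cor:graph}
Label a graph $+1$ if it has a red node all of whose blue neighbors have a green neighbor, and $-1$ otherwise. A GNN with $\alpha=c_u=1$, two blocks, width two and a thresholded sum readout computes this label on all graphs. For every graph-level GNTK, conclusions (i) and (ii) of Theorem~\ref{thm:lower} hold for this label.
\end{cor}

\begin{proof}
The first block computes $\mathrm{red}(v)$ and $\mathrm{bad}(v)=\mathrm{ReLU}(\mathrm{blue}(v)-\sum_{v'\in\cN[v]}\mathrm{green}(v'))$. The second computes $\mathrm{ReLU}(\mathrm{red}(v)-\sum_{v'\in\cN[v]}\mathrm{bad}(v'))$. The sum readout counts the witnesses, and we threshold it at $1/2$.

For the lower bound, apply the construction of Appendix~\ref{sec:proof-lower} to the curve above with $j=0$. All red nodes of the curve are children of the root and have the same profile. Hence every red node of every constructed graph is adjacent to the root, and the graph label equals $\chi_{\varphi_0}$.
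\end{proof}

\appendix

\section{Missing Proofs}
\label{sec:proofs}

\subsection{Facts about the ReLU Kernel}

We have $\psi_0=1/\pi$, $\psi_1=1/2$ and $\psi''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Hence all $\psi_j$ are nonnegative, and $\psi_j\ge1/(\pi j^3)$ for even $j\ge2$. Since $\psi(1)=\psi'(1)=1$, both $\psi$ and $\psi'$ are holomorphic and bounded by $1$ on the open unit disc. For a nonzero vector $x$ in a Hilbert space, put
\[
\Psi(x)=\bigoplus_{j\ge0}\sqrt{\psi_j}\,\|x\|^{1-j}x^{\otimes j}.
\]
This map preserves norms and sends a cosine $\rho$ to $\psi(\rho)\ge\rho$, so it is $1$-Lipschitz.

Except in Appendix~\ref{sec:proof-narrow}, the symbols $x_u^{(\ell)}$ and $h_u^{(\ell)}$ denote the vectors defined by \eqref{eq:block} and $h_u^{(\ell)}=\Psi^R(x_u^{(\ell)})$. The Gram matrix of the $h^{(\ell)}_u$ is $\Sigma^{(\ell)}$, and all its entries are nonnegative. By the Schur product theorem, every GNTK satisfies $\Theta\succeq\Sigma^{(L)}$. In particular, $f=\langle w,h^{(L)}\rangle$ has $\|f\|_\Theta\le\|w\|$.

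The next lemma is a standard use of Hadamard powers; compare \citet{oymak2020}.

\begin{lem}\label{lem:gram}
Let $x_1,\dots,x_n$ be nonzero vectors with pairwise cosines in $[0,1-\eta]$, where $0<\eta\le1$, and let $r\ge1$. Then the vectors $\Psi^r(x_i)$ have pairwise cosines in $[0,1-2^{-r}\eta]$, and the least eigenvalue of their Gram matrix is at least
\[
\frac{2^{-r}}{64\pi}\Big(\frac{\eta}{\log 2n}\Big)^3\min_i\|x_i\|^2 .
\]
\end{lem}

\begin{proof}
The first claim follows from $1-\psi(\rho)\ge(1-\rho)/2$ on $[0,1]$. For the second, choose an even $j$ between $\log(2n)/\eta$ and $4\log(2n)/\eta$. The $j$th Hadamard power of the cosine matrix has off-diagonal entries at most $1/(2n)$, so it dominates $I/2$. Thus the Gram matrix of the $\Psi(x_i)$ dominates $\frac12\psi_j\min_i\|x_i\|^2I$. Each further application of $\Psi$ loses at most a factor $2$, because $x/\sqrt2$ is a component of $\Psi(x)$.
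\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}

Let $\cP$ be the smallest algebra of functions on trees that contains the bounded functions of the root profile and is closed under the operation $p\mapsto(x\mapsto\sum_{y\text{ child of }x}p(y))$. We use one elementary fact, which follows from inclusion--exclusion. A sum of $s_1(y_1)\cdots s_d(y_d)$ over all ordered $d$-tuples of distinct positions of a list is a polynomial, independent of the length of the list, in the sums $\sum_y\prod_{i\in I}s_i(y)$ with $I\subseteq[d]$.

Say that $p$ \emph{separates} $(F,F')$ if $p=1$ on $F$ and $p=0$ on $F'$. If $p_{ab}$ separates $(F_a,F'_b)$ for all $a,b$, then
\begin{equation}\label{eq:glue}
1-\prod_a\Big(1-\prod_bp_{ab}\Big)\quad\text{separates}\quad\Big(\bigcup_aF_a,\ \bigcup_bF'_b\Big).
\end{equation}

\begin{lem}\label{lem:sep}
Any two disjoint closed sets are separated by a member of $\cP$.
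\end{lem}

\begin{proof}
We use induction on the level $h$. Level $0$ is clear. By \eqref{eq:glue}, we may assume that each of the two sets $F,F'$ is an intersection of local sets and bracket sets. Let $Y$ be the intersection of the first arguments of the brackets in $F$, or the set of all trees if there are none. Define $Y'$ from $F'$ in the same way. Let $A$ be the sum of the second arguments of all these brackets.

Fix $\tau>2A$ larger than every threshold in the local sets. A \emph{cell} specifies the color of a tree and, for each color, either an exact number of children below $\tau$ (the color is \emph{small}) or that there are at least $\tau$ (the color is \emph{large}). There are finitely many cells and their indicators lie in $\cP$. So we may intersect $F$ and $F'$ with one cell. Remove all trees of small colors from $Y$ and $Y'$. Now a tree in $F$ has at most $A$ children of large colors outside $Y$. Moreover, within the cell, membership in $F$ depends only on the multiset of children outside $Y$. This uses the disjointness of the two sets in each bracket. The same holds for $F'$ and $Y'$.

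\emph{Case 1: for some large color $i$, no tree of color $i$ lies in $Y\cap Y'$.} By induction, some $s\in\cP$ separates the color-$i$ parts of $Y$ and $Y'$. For distinct children $y_1,\dots,y_{2A+1}$ of color $i$, consider
\[
1-\prod_{I\subseteq[2A+1],\ |I|=A+1}\Big(1-\prod_{l\in I}s(y_l)\Big).
\]
For a tree in $F$, at least $A+1$ of the values $s(y_l)$ are $1$, so the expression is $1$. For a tree in $F'$, at least $A+1$ of them are $0$, so it is $0$. The average over all such tuples lies in $\cP$, because the reciprocal of the number of tuples, taken as $0$ if there are none, is a bounded function of the root profile. It separates $(F,F')$.

\emph{Case 2: $Y\cap Y'$ contains a tree of every large color.} Put $W=Y\cup Y'$. We claim that
\begin{equation}\label{eq:outside}
\text{no $x\in F$ and $x'\in F'$ have the same multiset of children outside $W$.}
\end{equation}
Otherwise, form a tree of the same color whose children are this common multiset, the children of $x$ in $Y'\setminus Y$, the children of $x'$ in $Y\setminus Y'$, and $\tau$ trees of each large color from $Y\cap Y'$. It lies in the cell, agrees with $x$ outside $Y$, and agrees with $x'$ outside $Y'$. So it lies in $F\cap F'$, a contradiction.

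If $W\ne\emptyset$, fix $w_0\in W$ and put $d=A+k\tau$. A \emph{list} of $x\in F\cup F'$ is any ordering of its children outside $W$ together with enough copies of $w_0$ to reach length $d$. If $W=\emptyset$, all colors are small. We then let $d$ be the number of children of a tree in the cell, and no padding is needed.

For a tree $y$, let $\cl(y)$ be the intersection of those color classes and those set arguments of brackets in $F,F'$ that contain $y$. Replacing a child $y$ by any member of $\cl(y)$ preserves membership in $F$, and also in $F'$. Define
\[
\bar y=\begin{cases}W&\text{if }y\in W,\\ \cl(y)&\text{if }\cl(y)\cap W=\emptyset,\\ \cl(y)\cup W&\text{otherwise.}\end{cases}
\]
These are closed sets of level $h-1$, and only finitely many occur. The \emph{box} of a list $(y_1,\dots,y_d)$ is $\bar y_1\times\dots\times\bar y_d$. It contains the list.

A box of $x\in F$ and a box of $x'\in F'$ are disjoint. For suppose that both contain $(v_1,\dots,v_d)$. Replace each listed child $y_l$ of $x$ by $v_l$ if $v_l\notin W$, and by a member of $\cl(y_l)\cap W$ if $v_l\in W$. Padding positions have $v_l\in W$. The result is a tree in $F$ whose children outside $W$ are exactly the $v_l\notin W$. Doing the same for $x'$ contradicts \eqref{eq:outside}.

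Two such boxes thus have disjoint factors in some coordinate $l$. Each factor contains $W$ or is disjoint from it. If neither contains $W$, add $W$ to the first. By induction, the two sets are separated by some $s\in\cP$, and $s$ is constant on $W$. Now apply \eqref{eq:glue} to the finitely many boxes. We get a polynomial in values $s(y_l)$ that equals $1$ on all lists from $F$ and $0$ on all lists from $F'$. Average it over the permutations of the list. The result is a polynomial in sums $\sum_{l=1}^ds(y_l)$, where each $s\in\cP$ is constant on $W$. Finally,
\[
\sum_{l=1}^ds(y_l)=d\,s(w_0)+\sum_{y\text{ child of }x}\big(s(y)-s(w_0)\big),
\]
where we read $s(w_0)=0$ if $W=\emptyset$. The right side belongs to $\cP$.
\end{proof}

\begin{lem}\label{lem:zero}
For every closed set $Z$ there is $p_Z\in\cP$ with $p_Z=0$ on $Z$ and $p_Z\ge1$ outside $Z$.
\end{lem}

\begin{proof}
For a local set, take the indicator of the complement. For unions take products, and for intersections take sums. Let $Z=[Y,a;Y',j]$. We may assume $j\le a$, since otherwise $Z$ is empty. Let $s$ separate $(Y,Y')$, and put $r=s^2+p_Yp_{Y'}$. Then $r=1$ on $Y$, $r=0$ on $Y'$, and $r\ge1$ elsewhere.

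Write $e_i$ for the $i$th elementary symmetric polynomial. Let $E_1(x)$ be $e_{a+1}$ of the values of $p_Y$ on the children of $x$. Then $E_1\in\cP$. It is $0$ if at most $a$ children lie outside $Y$, and at least $1$ otherwise.

When $E_1(x)=0$, list the values of $r$ on the children outside $Y$, and pad the list with ones to length $a$. The $i$th power sum of this list is $a+\sum_{y\text{ child}}(r(y)^i-1)$. By Newton's identities, some $E_2\in\cP$ equals $e_{a-j+1}$ of this list whenever $E_1=0$. That value is $0$ if at least $j$ children lie in $Y'$, and at least $1$ otherwise. Take $p_Z=E_1+E_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Suppose that $\varphi$ defines a Boolean combination of closed sets $Z_1,\dots,Z_d$. Let $\sigma_I\in\{\pm1\}$ be the value of this combination on a tree that lies outside exactly the $Z_i$ with $i\in I$. Put
\[
p=2\sum_{I\subseteq[d]}\sigma_I\prod_{i\in I}\big(2^{d+1}p_{Z_i}\big).
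\]
For a tree $x$, let $I_0=\{i:x\notin Z_i\}$. Only the terms with $I\subseteq I_0$ are nonzero. The term of $I_0$ has magnitude at least $1$, and every other term is smaller by a factor of at least $2^{d+1}$. Hence $\sigma_{I_0}p(x)\ge1$.

It remains to pass from trees to graphs. The \emph{unraveling} at $v$ is the rooted tree of non-backtracking walks from $v$ in $G^{\mathrm{act}}$. It covers the component of $v$, so its root satisfies the same formulas as $v$. It may be infinite, but $\varphi$ and each member of $\cP$ depend only on a bounded truncation. For an edge $uv$, the \emph{branch} from $u$ to $v$ consists of the walks from $v$ whose first step is not to $u$.

We claim that each member of $\cP$ takes a value $f(v)$ on the unraveling at $v$, and a value $\sum_if_i(u)g_i(v)$ on the branch from $u$ to $v$, for finitely many fixed $f,f_i,g_i\in\cA$. For a function of the root profile, split according to the color of $u$ and subtract $u$ from the neighbor counts of $v$. Sums and products preserve the claim. Summing $\sum_if_ig_i$ over children gives
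\[
\sum_if_i(v)\Big(\sum_{v'\in\cN(v)\text{ active}}g_i(v')-g_i(u)\Big)
\]
on the branch, and the same expression without $g_i(u)$ on the unraveling. This proves the claim. Applying it to $p$ gives (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Here $x^{(\ell)}_u=(1,h^{(\ell-1)}_u,\frac1N\sum_{v\in\cN[u]}h^{(\ell-1)}_v)$. Hence $1\le\|x_u^{(\ell)}\|\le C_\ell$ for constants $C_\ell$ independent of $N$. Extend the members of $\cA$ by zero to inert nodes. Call a node function $f$ \emph{cheap} for a feature map if, for every $a$, there is $b$ such that the following holds for all $N\ge2$: some linear functional of norm at most $N^b$ approximates $f$ within $N^{-a}$ at all nodes of all graphs with at most $N$ nodes. Cheap functions form a linear space and are bounded by a polynomial in $N$.

\emph{Linear steps.} A function that is cheap for $x$ is cheap for $\Psi(x)$, which contains $x/\sqrt2$. If $f$ is cheap for $h^{(\ell)}$, then $f$ and $u\mapsto\sum_{v\in\cN(u)}f(v)$ are cheap for $x^{(\ell+1)}$.

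\emph{Functions of the profile.} The vector $x^{(1)}_u$ determines the color and profile of $u$, and takes $N^{O(1)}$ values. Two distinct values $x,x'$ have first coordinate $1$, squared norm at most $3$, and distance at least $1/N$. By the Cauchy--Binet formula, their Gram determinant is at least $\|x-x'\|^2$. So their cosine is at most $1-1/(18N^2)$. By Lemma~\ref{lem:gram}, every bounded function of $x_u^{(1)}$ is exactly a linear functional of $h^{(1)}_u$ of norm $N^{O(1)}$.

\emph{Products.} Let $f,g$ be cheap for $x=x^{(\ell)}$, with approximating functionals $w,w'$. Put $\zeta=1/\|x\|\in[1/C_\ell,1]$, and let $e$ be the first basis vector. The function
\[
\langle w,x\rangle\langle w',x\rangle\,\zeta^{2i+1}=\big\langle w\otimes w'\otimes e^{\otimes2i},\ \|x\|^{-2i-1}x^{\otimes(2i+2)}\big\rangle
\]
is a linear functional of $\Psi(x)$ of norm at most $\sqrt{\pi(2i+2)^3}\,\|w\|\|w'\|$. Moreover,
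\[
1=\zeta\sum_{j\ge0}\binom{2j}j4^{-j}(1-\zeta^2)^j .
\]
Truncating this series after $J=O(\log N)$ terms gives any prescribed inverse polynomial error. The truncation is an odd polynomial in $\zeta$ whose coefficients have total magnitude at most $2^J=N^{O(1)}$. Hence $fg$ is cheap for $\Psi(x)$.

It follows that every $f\in\cA$ is cheap for $h^{(L)}$ once $L$ is large enough. Approximate the function in (c) within $1/2$ and double the approximation. This gives a function of norm $N^{O(1)}$ with margin $1$. The diagonal of $\Theta$ is bounded, so the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}
\label{sec:proof-structure}

\paragraph{A rule for building curves.}
Constant maps are curves, and so are shifts of curves. One-node patterns show that a curve has a constant root profile. Let $\gamma_1,\dots,\gamma_d$ be curves and let $m_1,\dots,m_d$ be integer polynomials of degree at most $2$. Suppose that for each $t$ the formal sum $\sum_im_i(t)\gamma_i(t)$ is a multiset of trees after equal trees are collected, and that its number of members of each color does not depend on $t$. Placing this multiset under a root of fixed color gives a curve. Indeed, the root profile is constant. If it matches the root of a pattern $P$ with child patterns $P_l$, then the number of maps is
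\[
\prod_l\sum_im_i(t)\hom(P_l,\gamma_i(t)),
\]
which has degree at most $2|E(P)|$. Otherwise the number is zero.

\paragraph{An equivalence relation.}
Assume that $\varphi$ does not alternate. We prove (d). Let $q\ge1$ bound its modal depth and let $\kappa\ge1$ bound its grades. For $h\le q$, let $X_h$ be the set of trees of height at most $h$. A \emph{context} for $X_h$ is a tree of height at most $q$ with a hole at depth $q-h$. For $x,x'\in X_h$, write $x\sim x'$ if they have the same color and give $\varphi$ the same truth value at the root of every context.

The class of $x\in X_h$ is determined by its color and by its numbers of children in the classes of $X_{h-1}$, capped at $\kappa$. To see this, note first that a child can be replaced by an equivalent one. Next, if a node has at least $\kappa$ identical children, then adding another copy changes the truth value of no formula with grades at most $\kappa$ at any old node. This follows by induction on the formula, since the new nodes behave like their twins.

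\paragraph{The inductive statement.}
For $h=0,\dots,q$ we construct closed sets $S_1,\dots,S_r$ of level $h$, regarded as subsets of $X_h$, and trees $g_1,\dots,g_r\in X_h$. All members of $S_j$ have the color of $g_j$, and the following hold.
\begin{enumerate}[label=(\Alph*),itemsep=2pt]
\item Every $x\in X_h$ lies in some $S_j$. If $j(x)$ is the first such index, then $x\sim g_{j(x)}$.
\item For every $x\in X_h$ and $T\ge2$ there is a tree $\hat x\sim x$ with the following property. For every $j$ with $x\in S_j$, there is a curve $\gamma_{x,j}:\{-T,\dots,T\}\to X_h$ with $\gamma_{x,j}(0)=\hat x$ and $\gamma_{x,j}(t)\sim g_j$ for $t\ne0$. For fixed $x$, these trees have size polynomial in $T$.
\end{enumerate}
It will matter that $\hat x$ does not depend on $j$. For $h=q$, property (A) says that $\varphi$ holds on $x$ if and only if it holds on $g_{j(x)}$. Since $\varphi$ and the $S_j$ depend only on the truncation at height $q$, this gives (d).

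For $h=0$, take the $k$ one-node trees and constant curves. Now let $S_j$, $g_j$ and $r$ refer to level $h-1$. We first record the only use of the assumption on $\varphi$.

\begin{lem}\label{lem:absorb}
Suppose that $x\in X_h$ has at least $\kappa$ children equivalent to $g_j$, and let $y\in S_j$. Then the tree $x+y$, obtained by adding $y$ as a child, is equivalent to $x$.
\end{lem}

\begin{proof}
On $\{0,\dots,T\}$, consider the curve $x+\sum_{s\in[T]\text{ odd}}\gamma_{y,j}(t-s)$. For even $t$, all added children are equivalent to $g_j$, so the tree is equivalent to $x$. For odd $t$, one added child is $\hat y$ and the others are equivalent to $g_j$, so the tree is equivalent to $x+y$. If some context distinguished $x$ from $x+y$, then inserting these curves into it would show that $\varphi$ alternates.
\end{proof}

\paragraph{The list at level $h$.}
Put $\tau=\kappa(4^r+r)+1$. Fix a color, and renumber the sets $S_j$ of that color as $1,\dots,r'$, keeping their order. For $J\subseteq[r']$, put
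\[
W_J=\bigcup_{j\in J}S_j,\qquad\nu(J)=\sum_{j\in J}2^{j-1},\qquad A_J=\kappa\big(2^r-\nu(J)\big).
\]
A \emph{scheme} is a tuple $(J;j_1,\dots,j_a)$ with $j_l\in[r']$, where either $J=\emptyset$ and $a<\tau$, or $J\ne\emptyset$ and $a\le A_J$. We call $l\in[a]$ a \emph{slot}. A multiset $\mu$ of trees in $X_{h-1}$ of the fixed color \emph{fits} the scheme if
\begin{itemize}[itemsep=0pt]
\item $|\mu|<\tau$ when $J=\emptyset$, and $|\mu|\ge\tau$ when $J\ne\emptyset$; and
\item the members of $\mu$ outside $W_J$ can be assigned to distinct slots so that a member in slot $l$ lies in $S_{j_l}$, and every unused slot $l$ has $S_{j_l}\cap W_J\ne\emptyset$.
\end{itemize}
The \emph{generic multiset} of the scheme is $\sum_lg_{j_l}+\kappa\sum_{j\in J}g_j$. Order the schemes by $\nu(J)$, then by $\sum_lj_l$, breaking ties arbitrarily.

An entry of the new list consists of a root color and one scheme for each color. Its set consists of the trees of that root color whose children of each color fit the corresponding scheme. Its tree has the generic multisets as children. We order the entries lexicographically. Thus the first entry containing a tree uses, for each color, the first scheme that fits.

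\paragraph{The new sets are closed.}
The condition on $|\mu|$ is local. Call slot $l$ \emph{mandatory} if $S_{j_l}\cap W_J=\emptyset$. This disjointness in $X_{h-1}$ implies disjointness among all trees, by truncation. We need a matching that covers both the members outside $W_J$ and the mandatory slots. By the theorem of \citet{mendelsohn1958}, a bipartite graph has a matching covering given subsets of its two sides if and only if each subset is covered by some matching.

Let $Y$ be the union of $W_J$ and the other color classes, and put $S_I=\bigcup_{l\in I}S_{j_l}$. By Hall's theorem, the members outside $W_J$ can be covered if and only if the tree lies in $[Y\cup S_I,\,a-|I|;\,\emptyset,0]$ for every $I\subseteq[a]$. Given this, the mandatory slots can be covered if and only if the tree lies in $[Y,a;\,S_I,|I|]$ for every set $I$ of mandatory slots. All these sets are closed of level $h$.

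\paragraph{Property (A).}
Let $\mu$ be the multiset of children of $x$ of one color. If $|\mu|<\tau$, it fits the scheme with $J=\emptyset$ and one slot of index $j(y)$ for each $y\in\mu$. Otherwise it fits the scheme with $J=[r']$ and no slots. Let $(J;j_1,\dots,j_a)$ be the first scheme that it fits.

Replacing the slots by the indices $j(y)$ of the members $y\notin W_J$ gives another scheme that fits. By minimality of $\sum_lj_l$, every slot is used, and the member $y$ in slot $l$ has $j(y)=j_l$. Hence $y\sim g_{j_l}$.

Next, for each $j\in J$, at least $\kappa$ members have $j(y)=j$. Suppose not, and put $J'=(J\setminus\{j\})\cup[j-1]$. Then $\nu(J')<\nu(J)$. A member outside $W_{J'}$ either lies outside $W_J$ or has $j(y)=j$. So there are at most $A_J+\kappa\le A_{J'}$ such members. Since $A_{J'}<\tau\le|\mu|$, the set $J'$ is nonempty. Giving each of these members its own slot yields an earlier scheme that fits, a contradiction.

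Thus $\mu$ consists of the generic multiset, up to equivalence of members, and of further members of $W_J$. Lemma~\ref{lem:absorb} removes the latter one at a time without changing the class of $x$. Doing this for every color proves (A).

\paragraph{Property (B).}
Fix $x$ and $T$, and put $n_*=(\tau+\kappa r)T^2$. For each color whose multiset $\mu$ of children has $|\mu|\ge\tau$, choose $y_*\in\mu$ with two properties. It lies in $W_J$ for every scheme $(J;\dots)$ that $\mu$ fits, and at least $\kappa$ members of $\mu$ are equivalent to it. The first requirement excludes at most $2^r\cdot\kappa2^r$ members. The second excludes at most $\kappa r$, since $X_{h-1}$ has at most $r$ classes. So $y_*$ exists.

Obtain $\hat x$ by replacing every child $y$ by $\hat y$, and adding $n_*$ copies of $\hat y_*$ for each such color. Then $\hat x\sim x$.

Now fix an entry whose set contains $x$. We define the children of the curve one color at a time. Let $(J;j_1,\dots,j_a)$ be the scheme, and fix an assignment of members to slots. For a member $y$ in slot $l$, put $\sigma(y)=j_l$. For $y\in W_J$, choose $\sigma(y)\in J$ with $y\in S_{\sigma(y)}$. Let $I$ be the set of unused slots, and choose $w_l\in S_{j_l}\cap W_J$ for $l\in I$. The children of this color at time $t$ are
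\begin{align*}
\sum_{y\in\mu}\gamma_{y,\sigma(y)}(t)
&+\sum_{l\in I}\Big(\gamma_{w_l,j_l}(t)+(t^2-1)\,\gamma_{w_l,\sigma(w_l)}(t)\Big)\\
&+\kappa t^2\sum_{j\in J}g_j+\Big(n_*-\big(|I|+\kappa|J|\big)t^2\Big)\gamma_{y_*,\sigma(y_*)}(t).
\end{align*}
When $J=\emptyset$, we keep only the first sum. The total multiplicity does not depend on $t$.

At $t=0$, the two terms of each unused slot cancel, because both curves pass through the same tree $\hat w_l$. We obtain the children of $\hat x$. For $0<|t|\le T$, all multiplicities are nonnegative. Each slot $l$ contributes one tree equivalent to $g_{j_l}$. Every other tree is equivalent to some $g_j$ with $j\in J$, and each of these occurs at least $\kappa$ times. So the capped class counts are those of the generic multiset. The rule for building curves applies, and all sizes are polynomial in $T$. This proves (B), and completes the proof of Theorem~\ref{thm:structure}. \qed

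\paragraph{Decidability.}
The lists $(S_j,g_j)$ depend only on $k$, $q$ and $\kappa$. If $\varphi$ satisfies the conditions of Theorem~\ref{thm:main}, it does not alternate, by Theorem~\ref{thm:lower}. It then has the same truth value on $x$ and on $g_{j(x)}$ for every $x\in X_q$. Conversely, this agreement implies (d).

Constructing the lists and testing the agreement both reduce to testing whether Boolean combinations of closed sets and of $\varphi$ are empty. Membership in such a combination depends only on a bounded truncation, and it is unchanged when multiplicities of identical siblings are capped above all the numbers that occur in its definition. So each test is a finite search.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}

Put $T=\lfloor N^{2\varepsilon}\rfloor$, where $\varepsilon<1/2$ is chosen in Step 4. Throughout, $C$ denotes constants that depend on $\varphi$ and on the architecture, but not on $N$ or $\varepsilon$. Let $\gamma$ be an alternating curve on $\{0,\dots,T\}$ of height at most $q$. Draw $t$ from the binomial distribution with parameters $T$ and $1/2$, and let $\chi=\pm(-1)^t$ be the label of $\gamma(t)$. Then $\E[\chi\,g(t)]=0$ for every polynomial $g$ of degree less than $T$. In particular, $\E\chi=0$.

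\paragraph{Step 1: a random subtree of a fixed tree.}
Let $\Lambda$ be the set of profiles that occur along the curve, so $|\Lambda|\le T^C$. Build a pattern $U$ as follows. Its root carries the root profile of the curve. A node of depth less than $q$ whose profile prescribes $n_i$ children of color $i$ has $n_i$ \emph{positions} of color $i$. Each position holds one child for every profile of color $i$ in $\Lambda$. Then $|U|\le T^C$.

Embed $\gamma(t)$ in $U$ at random, starting from the root. At each node, independently, match its children of each color to the positions of that color by a uniform bijection. Send each child to the node in its position that carries its profile. Delete from $U$ the nodes that are never in the image, and let $z\in\{0,1\}^U$ be the indicator of the image.

Let $V_0\subseteq U$, and let $P$ be the pattern formed by the root, $V_0$ and the ancestors of $V_0$. If $P$ has two nodes in one position, then $\prod_{v\in V_0}z_v=0$. Otherwise
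\[
\E\Big[\prod_{v\in V_0}z_v\ \Big|\ t\Big]=\frac{\inj(P,\gamma(t))}{\prod_{v\in P}\prod_{i\in[k]}(n_i(v))_{d_i(v)}} .
\]
Here $\inj$ counts the injective maps among those counted by $\hom$, the number $d_i(v)$ counts the children of $v$ in $P$ of color $i$, and $(n)_d$ is the falling factorial. The denominator does not depend on $t$.

Every map counted by $\hom(P,\cdot)$ factors uniquely as a quotient of $P$ followed by an injective map. By induction, $\inj(P,\cdot)$ is a linear combination of functions $\hom(P',\cdot)$ with $|E(P')|\le|E(P)|\le q|V_0|$. So the conditional expectation is a polynomial in $t$ of degree at most $2q|V_0|$. With $D=\lfloor(T-1)/(2q)\rfloor$, we conclude that
\begin{equation}\label{eq:moments}
\E[\chi\,g(z)]=0\quad\text{for every polynomial $g$ of degree at most $D$.}
\end{equation}

\paragraph{Step 2: the graphs.}
Put $K=\max(T,|U|)$, $p=4K+1$ and $M=\lfloor(N-|U|)/(4p^2)\rfloor$. For small $\varepsilon$ and large $N$, we have $M\ge N/(8p^2)\ge NT^{-C}$. Fix an injection $\iota:U\to[p]$. Independently of $(t,z)$, choose one element uniformly from each pair $\{2i-1,2i\}$ with $i\in[K]$. Let $\Xi\subseteq\mathbb Z_p$ consist of the chosen elements and their negatives. There are $2^K$ equally likely sets $\Xi$, each of size $2K$.

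The graph $G(z,\Xi)$ has active nodes $U$, and a non-root node $v\in U$ is joined to its parent if and only if $z_v=1$. The inert nodes form \emph{parts} $A_1,\dots,A_p$ of the first inert color and $B_1,\dots,B_p$ of the second, each with $2pM$ nodes. Indices of parts are read modulo $p$. We add the following edges.
\begin{itemize}[itemsep=0pt]
\item For $i-j\in\Xi$, an $M$-regular bipartite graph between $A_i$ and $A_j$, and one between $B_i$ and $B_j$.
\item For $i\in[p]$, a $(p+i)M$-regular bipartite graph between $A_i$ and $B_i$.
\item For $v\in U$, all edges from $v$ to $B_{\iota(v)}$ and to the parts $A_j$ with $j\in\Xi$.
\end{itemize}
The graph has at most $N$ nodes. Our instance is this graph together with the root of $U$. The component of the root in $G^{\mathrm{act}}$ is $\gamma(t)$, so the label is $\chi$.

A \emph{class} is a part or a single node of $U$. Nodes of the same class have the same color and the same number of neighbors in every class, so they have the same features. A node of class $s$ has $M\omega_{sQ}$ neighbors in the part $Q$, for a nonzero integer vector $\omega_s$ with entries in $[0,2p]$. Two facts will be used.
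\begin{enumerate}[label=(P\arabic*),itemsep=2pt]
\item The vectors $\omega_s$ of distinct pairs $(s,\Xi)$ are not parallel. For $s\in U$, the nonzero entries are equal, and the support determines $s$ and $\Xi$. For a part, there is a unique largest entry. Its location determines $s$, and the rest of the support then determines $\Xi$.
\item The numbers of neighbors of the two inert colors are $M(2K,p+i)$ for $A_i$ and $M(p+i,2K)$ for $B_i$. These $2p$ vectors are pairwise non-parallel and do not depend on $\Xi$.
\end{enumerate}

\paragraph{Step 3: reference features.}
Let $\lambda=M$ for the sum, $\lambda=1$ for the mean, and $\lambda=M/N$ for the normalized sum. Then $T^{-C}\le\lambda\le N$. Divide the features of block $\ell$ by $\lambda^\ell$ and its kernels by $\lambda^{2\ell}$. By homogeneity, \eqref{eq:relu} is unchanged, and \eqref{eq:block} becomes
\begin{equation}\label{eq:scaled}
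x^{(\ell)}_s=\bigg(\frac{\sqrt\beta}{\lambda^\ell},\ \ \frac{\sqrt\alpha}\lambda h_s,\ \ b_s\Big[\sum_Q\omega_{sQ}h_Q+\frac1M\Big(h_s+\sum_{v\in U}e_{sv}h_v\Big)\Big]\bigg),\qquad h=h^{(\ell-1)}.
\end{equation}
Here $e_{sv}$ indicates adjacency, and is either a constant or one coordinate of $z$. The factor $b_s$ is $1$ for the two sum rules. For the mean it is $M$ divided by the size of a closed neighborhood in class $s$.

Define \emph{reference} features by the same recursion with two changes. Delete the term with factor $1/M$, and for the mean replace $b_s$ by $1/\sum_Q\omega_{sQ}$. The reference features do not depend on $z$. Their inner products are nonnegative, so by induction their norms lie in $[T^{-C},T^C]$. We claim that, for $2\le\ell\le L$,
\begin{equation}\label{eq:sep}
\text{the reference vectors $x^{(\ell)}$ of distinct pairs $(s,\Xi)$, $(s',\Xi')$ have cosine in $[0,1-T^{-C}]$.}
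\end{equation}

Suppose that the third components of two reference vectors $x,x'$ are $b\sum_i\omega_iv_i$ and $b'\sum_i\omega'_iv_i$. Suppose also that $\omega,\omega'$ are non-parallel integer vectors, and that the Gram matrix of the $v_i$ dominates $\eta I$. The Gram determinant of $\omega,\omega'$ is a positive integer, and the determinant is monotone on positive semidefinite matrices. Hence
\[
\|x\|^2\|x'\|^2-\langle x,x'\rangle^2\ \ge\ (bb'\eta)^2 .
\]
If $\eta\ge T^{-C}$, the cosine of $x,x'$ is therefore at most $1-T^{-C}$, for a new constant $C$.

Apply this in block $1$ to the parts, using (P2) and taking the $v_i$ to be the two inert one-hot vectors. By Lemma~\ref{lem:gram}, the $2p$ reference vectors $h^{(1)}_Q$ have Gram matrix at least $T^{-C}I$. They do not depend on $\Xi$, so (P1) gives \eqref{eq:sep} for $\ell=2$.

If \eqref{eq:sep} holds for $\ell$, then Lemma~\ref{lem:gram} applies to the at most $4p$ vectors $h^{(\ell)}_Q$ belonging to $\Xi$ and $\Xi'$. In block $\ell+1$, the two coefficient vectors are non-parallel by (P1) if $\Xi=\Xi'$, and they have disjoint supports if $\Xi\ne\Xi'$. This proves \eqref{eq:sep} for $\ell+1$. By Lemma~\ref{lem:gram}, a bound of the same form holds after each of the $R$ layers of these blocks.

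\paragraph{Step 4: the kernel is analytic in $z$.}
Fix $\Xi\ne\Xi'$ and a possible value $z'$. Consider the entries $\Sigma_{ss'}$ and $\Theta_{ss'}$, for all classes $s,s'$ of the disjoint union of $G(z,\Xi)$ and $G(z',\Xi')$, as functions of $z$. We extend them to the polydisc $\Omega=\{z\in\mathbb C^U:|z_v|<3\text{ for all }v\}$.

For a part $s$, neither $x^{(1)}_s$ nor $b_s$ depends on $z$. For $v\in U$, they depend only on $z_v$. Indeed, if $z_v=0$ then $v$ has no active neighbors. If $z_v=1$, its active neighbors are its parent, if any, and children in the numbers prescribed by its profile. In both cases $x^{(1)}_v$ and $b_v$ are within $T^C/M$ of their reference values, and the same is true for parts. Since $\Psi$ is $1$-Lipschitz, this also holds for $h^{(1)}$.

Each entry of $\Sigma^{(1)}$ or $\Theta^{(1)}$ is determined by two vectors $x^{(1)}$, and so is a function of at most two Boolean coordinates. Extend these entries and the $b_s$ to $\Omega$ by multilinear interpolation. On $\Omega$, the entries of $\Sigma^{(1)}$ and the $b_s$ remain within $T^C/M$ of their reference values, and $|\Theta^{(1)}_{ss'}|\le T^C$.

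Now run blocks $2,\dots,L$ for complex $z$. For aggregation, use the kernel form of \eqref{eq:scaled}, which is polynomial in $z$, in the $b_s$ and in the previous entries. For a ReLU step with $s\ne s'$, use \eqref{eq:relu} with principal square roots. For $s=s'$ we have $\rho=1$, and we use $\Sigma^{\mathrm{new}}_{ss}=\Sigma_{ss}$ and $\Theta^{\mathrm{new}}_{ss}=\Theta_{ss}+\Sigma_{ss}$. At the possible Boolean values of $z$, this computes the true kernels.

We show by induction over the steps that all entries are holomorphic on $\Omega$, that those of $\Sigma$ are within $T^C/M$ of their reference values, and that those of $\Theta$ are bounded by $T^C$. Aggregation preserves this, because its coefficients are bounded by $T^C$ and are within $T^C/M$ of the reference coefficients. Before a ReLU step, the reference diagonal entries are at least $T^{-C}$, and by \eqref{eq:sep} the reference cosines for $s\ne s'$ lie in $[0,1-T^{-C}]$. Suppose that $M$ exceeds a sufficiently large fixed power of $T$. Then the actual diagonal entries have positive real part, and each $\rho$ is within $T^C/M$ of its reference value, hence in the open unit disc. There $\psi$ is $1$-Lipschitz and $|\psi'|\le1$, so the induction continues. There are only $L(R+1)$ steps and $M\ge NT^{-C}$. The requirement on $M$ is therefore met by a small enough $\varepsilon$, which we now fix.

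Undo the scaling, and sum over blocks or over nodes if the kernel requires it. The kernel value between the two instances extends to a holomorphic function $F$ on $\Omega$ with $|F|\le N^C$. For Boolean $z$, apply Cauchy's estimate to $\zeta\mapsto F(\zeta z)$ on the circle $|\zeta|=2$. It shows that $F(z)$ is within $N^C2^{-D}$ of the Taylor polynomial of $F$ of degree $D$ at the origin. By \eqref{eq:moments},
\begin{equation}\label{eq:small}
|\E[\chi F(z)]|\le N^C2^{-D}.
\end{equation}

\paragraph{Step 5: proof of (i).}
Let $(\xi,\chi)$ and $(\xi',\chi')$ be independent labeled instances. The event $\Xi=\Xi'$ has probability $2^{-K}\le2^{-D}$, and $|\Theta|\le N^C$ on $\cI_N$. Outside this event we use \eqref{eq:small}. Thus
\[
\big\|\E[\chi\,\Theta(\xi,\cdot)]\big\|_\Theta^2=\E[\chi\chi'\Theta(\xi,\xi')]\le N^C2^{-D}\le e^{-4N^\varepsilon}
\]
for large $N$, since $D$ has order $N^{2\varepsilon}$. The reproducing property and the Cauchy--Schwarz inequality give (i).

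\paragraph{Step 6: proof of (ii).}
With probability at least $1-n^22^{-K}\ge1-e^{-N^\varepsilon}$, the samples have distinct sets $\Xi$. Assume that they do. By \eqref{eq:sep} and Step 4, the actual vectors $x^{(L)}_s$, over all classes of all sampled graphs, have pairwise cosines in $[0,1-T^{-C}]$. There are at most $nN$ of them, and $\log(2nN)\le N$. By Lemma~\ref{lem:gram}, the unscaled vectors $h^{(L)}_s$ have Gram matrix at least $N^{-C}I$.

The $\Sigma^{(L)}$-feature of a sample is one of these vectors. At graph level it is a combination, with positive integer coefficients, of the vectors of its own graph. Since $\Theta\succeq\Sigma^{(L)}$, the kernel matrix of the sample dominates $N^{-C}I$ in both cases. It is therefore invertible, and the interpolant $f_0$ returned by kernel regression has $\|f_0\|_\Theta^2\le nN^C$.

The interpolant has zero squared loss and zero hinge loss on the sample. Hence the ridge and SVM solutions $f$ satisfy $\|f\|_\Theta\le\|f_0\|_\Theta$, whatever the regularization parameter. By (i), each of these predictors has $2|\E[\chi f]|\le e^{-N^\varepsilon}$ for large $N$. An unpenalized offset does not change this, because $\E\chi=0$. The inequalities $(f-\chi)^2\ge1-2\chi f$ and $\max(0,1-\chi f)\ge1-\chi f$ finish the proof. \qed

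\subsection{Proof of Theorem~\ref{thm:narrow}}
\label{sec:proof-narrow}

\begin{proof}
We begin with the construction of \citet{barcelo2020}. Restrict every modal operator of $\varphi$ to active neighbors by adding a color test. The truth value of each subformula is then an integer threshold function of the truth values of its immediate subformulas at the node and of their sums over neighbors. For integers $a$, we have $\mathbf 1[a\ge j]=\mathrm{ReLU}(a-j+1)-\mathrm{ReLU}(a-j)$. So for large enough $m$ and $L$ there are hidden weights $\theta^*$, independent of $N$, for which the first two coordinates $h_1,h_2$ of $h^{(L)}_u$ satisfy $h_1-h_2=\chi_\varphi$ on all instances. Surplus layers copy their nonnegative inputs, and surplus coordinates are zero.

Changing every weight of $\theta^*$ by at most $\eta\le1$ changes $h_1-h_2$ by at most $CN^L\eta$ on $\cI_N$, where $C\ge1$ is a constant. Let $B$ be the event that all hidden weights are within $\eta=1/(2CN^L)$ of $\theta^*$ at initialization. On $B$ we have $\chi_\varphi(h_1-h_2)\ge1/2$ throughout $\cI_N$. The number of weights is constant, so $\Pr[B]\ge N^{-O(1)}$.

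The derivatives with respect to the output weights show that $\Theta_m(\xi,\xi')$ dominates the kernel $\E\langle h^{(L)}(\xi),h^{(L)}(\xi')\rangle$. Hence $f=2\,\E[h_1-h_2\mid B]$ satisfies $\|f\|^2_{\Theta_m}\le8/\Pr[B]$ and $\chi_\varphi f\ge1$. Gaussian moments give $\Theta_m(\xi,\xi)=O(N^{2L})$. This proves the first claim.

Now draw $\lceil N/\Pr[B]\rceil$ independent networks. With probability $1-e^{-\Omega(N)}$, one of them satisfies $B$ and all weights have magnitude at most $N$. The concatenated features then have norm $N^{O(1)}$. The functional $2(h_1-h_2)$ of that one network has margin $1$ and norm $\sqrt8$.
\end{proof}

\end{document}
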